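# A Property Testing Dichotomy for Monadic Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A property tester for a database query inspects a bag database through completion and size queries. It must distinguish databases that make the query false from those that are $\varepsilon$-far from doing so. Adler, Lutz, Manière, Przybyłko, and Schulze gave constant query testers for two-way regular path queries and for restricted classes of monadic Datalog programs, and a one-sided error lower bound for self-join free programs. We classify all Boolean monadic Datalog programs, with constants and self-joins allowed. If a program is equivalent to an $\alpha$-acyclic one, its falsity is testable with one-sided error and $2^{O(1/\varepsilon)}$ queries. Otherwise, for some fixed $\varepsilon$, testing requires polynomially many queries in the input size, even with two-sided error. The exponential dependence on $1/\varepsilon$ is necessary for a fixed $\alpha$-acyclic program. For one-sided error, we extend the dichotomy to all homomorphism-closed queries definable in guarded second-order logic: the testable ones are exactly those expressible in guarded Datalog. We also exhibit a query that is constant query testable on set databases but not on bag databases.

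## 1 Introduction

When a database is too large to scan, one may still hope to learn about a query by sampling a few facts. Property testing makes this precise. A tester for falsity of a query $q$ must accept databases on which $q$ is false, and reject databases on which $q$ survives the deletion of any $\varepsilon$ fraction of the facts. The basic question is for which $q$ this is possible with a number of probes that is independent of the database.

Chen and Yoshida [7] answered the question for unions of conjunctive queries (UCQs) and one-sided error: constantly many probes suffice exactly when the UCQ is equivalent to an $\alpha$-acyclic one. Adler, Lutz, Manière, Przybyłko, and Schulze [1] took up recursive queries. They obtained testers for two-way regular path queries (2RPQs) and for two fragments of monadic Datalog (MDLog), the strongly linear and the simple branching programs. They also proved that a *self-join free* Boolean MDLog program with no $\alpha$-acyclic equivalent has no constant query tester with *one-sided error*. They left open whether all $\alpha$-acyclic programs are testable, whether self-joins can be admitted in the lower bound, and how set and bag semantics compare. Like them, we use bag databases unless stated otherwise.

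Our main result is a dichotomy for all Boolean MDLog programs (Theorem 4.2). If a program is equivalent to an $\alpha$-acyclic MDLog program, then its falsity is testable with one-sided error and $2^{O(1/\varepsilon)}$ completion queries. Otherwise, for some $\varepsilon$, every tester needs $n^{\Omega(1)}$ queries on inputs of size $n$, even with two-sided error. The upper bound allows branching to be nested arbitrarily inside recursion. The lower bound removes both restrictions of the one in [1], and it also strengthens the lower bound of [7] for UCQs to two-sided error. Programs may mention constants, so non-answers to 2RPQs and to MDLog programs of any arity are covered as well.

We next show that the upper bound cannot be improved in general: a fixed $\alpha$-acyclic program with three rules requires $2^{\Omega(1/\varepsilon)}$ queries (Theorem 4.7). On set databases, the polynomial lower bound persists for constant-free programs if all schema relations have the same arity and no atom repeats a variable. Without such a restriction it fails, already for a conjunctive query (Proposition 4.8).

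Finally, we leave monadic Datalog. For one-sided error, the same gap between $2^{O(1/\varepsilon)}$ and $n^{\Omega(1)}$ holds for every homomorphism-closed query definable in guarded second-order logic (Theorem 5.1). This includes unions of conjunctive 2RPQs and monadic disjunctive Datalog. The dividing line is expressibility in guarded Datalog.

**Related Work.** The 2RPQ tester of [1] rests on the reachability tester of Yoshida and Kobayashi [18]. In the bounded-degree model, Horn satisfiability and other constraint satisfaction problems of width one are constant query testable [14, 16], and sublinear testability corresponds to bounded width [11, 17]. Our databases have no degree bound. Two-sided error lower bounds are known for particular graph patterns such as triangles [2], and Fei [10] obtains such bounds in a sampling model from two-fold lifts. Finite covers that are acyclic on small sets are due to Otto [15] and to Bárány, Gottlob, and Otto [4]. We need covers that also preserve exact counts, and we construct them directly. Other borrowed ideas are credited where they are used.

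## 2 Preliminaries

**Databases.** Fix a finite schema $\mathbf S$ of maximum arity $r\ge1$ and a finite set $C$ of constants, called *parameters*. A *database* $D$ is a finite multiset of $\mathbf S$-facts, and $|D|$ counts facts with multiplicity. In a *set database*, all multiplicities are one. We write $V(D)$ for the set of non-parameter constants in $D$. The *scope* $\mathrm{sc}(f)$ of a fact $f$ is the set of its non-parameter constants. Homomorphisms ignore multiplicities and fix every parameter.

**Queries.** A *query* $q$ is a class of databases that is closed under homomorphisms and does not contain the empty database. We write $D\models q$ for membership. Answer variables are handled by parameters: given an answer candidate $\bar a$, let $C$ consist of its entries and consider the class $\{D\mid \bar a\in q(D)\}$. Up to renaming, a non-Boolean query yields finitely many such classes, one for each pattern of equalities in $\bar a$.

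**Datalog.** Programs are Boolean, have non-empty rule bodies, and may mention parameters. Atoms over $\mathbf S$ are *EDB atoms* and all others are *IDB atoms*. A program is *monadic* if all IDB relations other than $\mathsf{goal}$ are unary. It is *guarded* if every rule has exactly one EDB atom and this atom contains all variables of the rule. We write $|\Pi|$ for the number of rules. A set of atoms is viewed as a database by reading variables as non-parameter constants.

**Acyclicity.** A *join tree* for $D$ is a tree labeled with the facts of $D$, each used at least once, in which the nodes containing any given $a\in V(D)$ are connected. A database is *$\alpha$-acyclic* if it has a join tree or is empty. An MDLog program is $\alpha$-acyclic if all its rule bodies are. Note that parameters do not count towards cycles. A 2RPQ with a given answer candidate is an $\alpha$-acyclic MDLog program, with one IDB relation per automaton state.

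A subset of $V(D)$ is *guarded* if it is empty or contained in the scope of a fact. A *knot* is a non-empty set $S\subseteq V(D)$ in which every element lies in at least two maximal guarded subsets of $S$. The following is a form of the classical characterization of acyclicity [5].

**Lemma 2.1.** *A database is $\alpha$-acyclic if and only if it has no knot. If $D$ is $\alpha$-acyclic and all two-element subsets of $X\subseteq V(D)$ are guarded, then $X$ is guarded.*

Let $Z\subseteq V(D)$. Two facts have the same *$Z$-shape* if they differ by a bijective renaming of constants outside $Z\cup C$. The database $D\langle Z\rangle$ has one fact for each $Z$-shape occurring in $D$. The constants of this fact outside $Z\cup C$ are new and occur in no other fact. Its multiplicity is the total multiplicity of the shape in $D$.

**Lemma 2.2.**

1. *$D\langle Z\rangle$ contains all facts of $D$ with scope inside $Z$, and it has a homomorphism to $D$ that fixes $Z$.*
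2. *$D\langle Z\rangle$ has at most $|\mathbf S|(|Z|+|C|+r)^r$ distinct facts.*
3. *If $Z$ contains no knot of $D$, then $D\langle Z\rangle$ is $\alpha$-acyclic.*

Both lemmas are proved in Appendix A.

We write MDLog rules as $\alpha\leftarrow B\wedge J$, with EDB atoms $B$ and IDB atoms $J$. We may assume that $B$ is non-empty and contains all variables. Indeed, a variable missing from $B$ can be replaced by a parameter or placed in a new EDB atom with otherwise fresh variables, in all possible ways. If $B$ is still empty, we add an EDB atom with fresh variables, again in all possible ways. This preserves equivalence and $\alpha$-acyclicity.

**Property Testing.** We use the model of [1, 7]. A *pattern* is an atom whose entries are constants or $*$. A fact *completes* it if they have the same relation symbol and agree at all positions not holding $*$. A *size query* returns the number of completions of a pattern in $D$. A *completion query* returns a uniformly random completion or reports that there is none. Both respect multiplicities.

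A database $D$ is *$\varepsilon$-far* from falsifying $q$ if more than $\varepsilon|D|$ facts must be deleted to make $q$ false. An *$\varepsilon$-tester* for falsity of $q$ accepts with probability at least $2/3$ if $D\not\models q$, and rejects with probability at least $2/3$ if $D$ is $\varepsilon$-far. It has *one-sided error* if it always accepts in the first case. Falsity of $q$ is *constant query testable* if for every $\varepsilon$ some $\varepsilon$-tester makes a number of queries bounded independently of $D$.

In lower bounds, the tester is also given a finite set $U\supseteq V(D)\cup C$ of names to use in patterns. Like the domain of a structure in [7], $U$ may contain names that occur in no fact. The *size* of the input is $\max(|D|,|U|)$. Constants hidden in asymptotic notation depend on the query.

## 3 Monadic Datalog: Upper Bounds

The aim of this section is to prove the following.

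**Theorem 3.1.** *Let $\Pi$ be a guarded program or an $\alpha$-acyclic MDLog program. Then falsity of $\Pi$ has an $\varepsilon$-tester with one-sided error that makes $2^{O(1/\varepsilon)}$ completion queries and no size queries.*

A standard translation reduces the second case to the first.

**Lemma 3.2.** *Every $\alpha$-acyclic MDLog program is equivalent to a guarded program.*

*Proof.* Consider a rule $\alpha\leftarrow B\wedge J$. The guarded sets of $B$ are those of the whole body, so $B$ has a join tree. Root it at an atom that contains the head variable, if there is one. For a node $v$ with atom $f_v$, let $\bar y_v$ be the variables shared with the parent, and let $J_v$ consist of the atoms of $J$ whose variables occur in $f_v$. Replace the rule by the rules
$$P_v(\bar y_v)\leftarrow f_v\wedge J_v\wedge\bigwedge_{w\text{ child of }v}P_w(\bar y_w),$$
where the $P_v$ are fresh and the head at the root is $\alpha$ instead. By the connectedness condition of join trees, matches of these rules combine into matches of the original body, and conversely. ∎

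Now fix a guarded program $\Pi$ and a database $D$. We arrange the derivable atoms in layers and cut at a layer that few facts cross. Adler et al. use such a cut, with layers given by distance, for a family of Steiner tree programs, and they suggest generalizing it [1, Sections 4.3 and 6]. Our layers instead measure the logarithm of the sampling effort needed to find a derivation. Cutting on a geometric scale is in the spirit of Zwick's rounding for Horn formulas [19].

Let $\rho$ be a rule, $\alpha$ a ground IDB atom, and $I$ a set of ground IDB atoms. A fact $f$ *supports $\alpha$ by $\rho$ from $I$* if some ground instance of $\rho$ has head $\alpha$, EDB atom $f$, and all IDB body atoms in $I$.

If $\alpha$ is an instance of the head of $\rho$, form a pattern from the EDB atom of $\rho$ by instantiating the head variables as in $\alpha$ and replacing the other variables by $*$. Let $K(\rho,\alpha)$ be the multiset of its completions in $D$. For other $\alpha$, let $K(\rho,\alpha)$ be empty. Every fact that supports $\alpha$ by $\rho$ lies in $K(\rho,\alpha)$. As the EDB atom contains all head variables, the multisets $K(\rho,\alpha)$ are disjoint for fixed $\rho$. Hence
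$$\sum_{\rho,\alpha}|K(\rho,\alpha)|\le|\Pi|\,|D|.\tag{1}$$

Set $I_0=\emptyset$. For $i\geq1$, put $\alpha$ into $I_i$ if there are $\rho$ and $1\le j\le i$ such that $K(\rho,\alpha)$ is non-empty and at least a $2^{-j}$ fraction of it supports $\alpha$ by $\rho$ from $I_{i-j}$. By induction, $I_0\subseteq I_1\subseteq\cdots$.

**Lemma 3.3.** *Let $m=\lceil 2|\Pi|/\varepsilon\rceil$. If $D$ is $\varepsilon$-far from falsifying $\Pi$, then $\mathsf{goal}\in I_m$.*

*Proof.* Say that a fact *violates* $I_i$ if it supports from $I_i$ some atom outside $I_i$. Fix $\rho,\alpha$ with $K(\rho,\alpha)$ non-empty, and let $x_i$ be the fraction of $K(\rho,\alpha)$ that supports $\alpha$ by $\rho$ from $I_i$. We claim that
$$\sum_{i:\ \alpha\notin I_i}x_i\le2.$$
If $\alpha$ is in no $I_i$, then all $x_i$ vanish, since $x_i\ge2^{-j}$ with $j\geq1$ would give $\alpha\in I_{i+j}$. Otherwise let $\ell$ be least with $\alpha\in I_\ell$. Since $\alpha\notin I_{\ell-1}$, we have $x_i<2^{-(\ell-1-i)}$ for $i\le\ell-2$. Together with $x_{\ell-1}\le1$, this proves the claim.

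By (1), the numbers of facts violating $I_0,I_1,\dots$ sum to at most $2|\Pi||D|$. So some $I_i$ with $i<m$ is violated by at most $\varepsilon|D|$ facts. Delete them. On the remaining database, $I_i$ is closed under all rules and thus contains every derivable atom. By farness, $\mathsf{goal}$ is still derivable. ∎

*Proof of Theorem 3.1.* Let $b\ge2$ bound the number of IDB atoms in a body, and set $s=\lceil2\ln(2b)\rceil$. We define a procedure $\mathrm{Prove}(\alpha,i)$. For every rule $\rho$ whose head has $\alpha$ as an instance, and every $j\in\{1,\dots,i\}$, it makes $s2^j$ independent trials of the following kind.

1. Sample $f\in K(\rho,\alpha)$ by a completion query.
2. If $f$ is the EDB atom of an instance of $\rho$ with head $\alpha$, call $\mathrm{Prove}(\beta,i-j)$ for each IDB body atom $\beta$ of this unique instance.

A trial succeeds if the instance exists and all calls succeed. The procedure succeeds if some trial does. The tester rejects if and only if $\mathrm{Prove}(\mathsf{goal},m)$ succeeds. A successful call exhibits a derivation, so the error is one-sided.

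We show by induction on $i$ that $\mathrm{Prove}(\alpha,i)$ fails with probability at most $1/(2b)$ if $\alpha\in I_i$. Take $\rho$ and $j$ that witness $\alpha\in I_i$. A trial for them finds a fact supporting $\alpha$ from $I_{i-j}$ with probability at least $2^{-j}$. Its recursive calls then all succeed with probability at least $1/2$. So all $s2^j$ trials fail with probability at most $e^{-s/2}\le1/(2b)$. By Lemma 3.3, an $\varepsilon$-far database is rejected with probability at least $3/4$.

Finally, let $\lambda=2+2s(b+1)|\Pi|$. By induction, $\mathrm{Prove}(\alpha,i)$ makes at most
$$s|\Pi|\sum_{j=1}^i2^j(1+b\lambda^{i-j})\ \le\ s|\Pi|(b+1)\,\lambda^i\,\frac{2}{\lambda-2}\ =\ \lambda^i$$
queries, and $\lambda^m=2^{O(1/\varepsilon)}$. ∎

## 4 Monadic Datalog: Lower Bounds

We now prove the converse of Theorem 3.1 for MDLog, with no assumption on self-joins or on the type of error.

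**Theorem 4.1.** *Let $\Pi$ be an MDLog program that is not equivalent to an $\alpha$-acyclic MDLog program. Then there is an $\varepsilon>0$ such that every $\varepsilon$-tester for falsity of $\Pi$ needs $n^{\Omega(1)}$ queries on inputs of size at most $n$.*

Theorems 3.1 and 4.1 together give the main result.

**Theorem 4.2.** *For every MDLog program $\Pi$, the following are equivalent on bag databases:*

1. *$\Pi$ is equivalent to an $\alpha$-acyclic MDLog program;*
2. *falsity of $\Pi$ is testable with one-sided error and $2^{O(1/\varepsilon)}$ queries;*
3. *falsity of $\Pi$ is constant query testable, with two-sided error allowed;*
4. *for every fixed $\varepsilon$, falsity of $\Pi$ is testable with $n^{o(1)}$ queries, with two-sided error allowed.*

To prove Theorem 4.1, we start from a database $D$ on which $\Pi$ is true only because of cycles. We build two covers of $D$ with identical local counts. One contains many copies of $D$, and in the other the relevant cycles are unwound. We then enlarge both so that a tester is unlikely to see any cycle at all.

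### 4.1 Covers

Let $D$ be a non-empty set database. Given a homomorphism $\pi:E\to D$, we say that a constant, set, or fact of $E$ lies *over* its $\pi$-image.

**Definition 4.3.** A *cover* of $D$ with *profile* $g:\mathbb N\to\mathbb R_{>0}$, where $g(0)=1$, is a set database $E$ with a homomorphism $\pi:E\to D$ that maps $V(E)$ to $V(D)$, is injective on every scope, and satisfies the following.

- **(C1)** If $X\subseteq Y$ are guarded in $D$, then every guarded set over $X$ is contained in exactly $g(|Y|)/g(|X|)$ guarded sets over $Y$.
- **(C2)** For every $f\in D$, every guarded set over $\mathrm{sc}(f)$ is the scope of a fact over $f$.

The cover is *split* if there is a random homomorphism $\sigma:D\to E$ such that, for every $f\in D$, the fact $\sigma(f)$ is uniformly distributed among the facts over $f$.

There are exactly $g(|\mathrm{sc}(f)|)$ facts over $f$. A cover of a cover of $D$ is a cover of $D$, and the profiles multiply: count the extensions in (C1) one level at a time.

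**Theorem 4.4.** *For every $D$ and $N$, there are covers $E^0,E^1$ of $D$ with the same profile such that*

1. *$E^0$ is split, and*
2. *for every homomorphism $\mu:B\to E^1$ with $|V(B)|\le N$, the homomorphism $\pi\circ\mu:B\to D$ factors through an $\alpha$-acyclic database.*

Point 2 is weak $N$-acyclicity in the sense of [4]. What matters here is that it can be achieved with the profile of a split cover. The proof is in Appendix B.

### 4.2 Hiding the Cycles

Let $\pi:E\to D$ be a cover and $p$ a prime. A *decoration* of $x\in V(E)$ is a triple $y=(x,t_y,s_y)$ with $t_y\in\mathbb F_p$ and $s_y:V(D)\to\mathbb F_p$. We set $\pi(y)=\pi(x)$. The set database $M_p(E)$ consists of all facts obtained by decorating the scope of a fact of $E$ so that any two distinct decorated constants $y,z$ satisfy
$$s_y(\pi(z))+s_z(\pi(y))=t_yt_z.\tag{2}$$
This is the familiar incidence relation between points and lines of an affine plane.

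Consider extending a valid decoration of a guarded set to a larger guarded set. The new values $t_y$ can be chosen freely. Each new equation (2) contains an entry $s_y(a)$ of a new constant. No entry occurs in two equations, because $\pi$ is injective on guarded sets. Thus each equation divides the number of choices by exactly $p$. It follows that $M_p(E)$ is a cover of $E$ with profile
$$k\mapsto p^{(|V(D)|+1)k-\binom k2}.$$
It also follows that the new values $t_y$ in a uniformly random extension are independent and uniform.

Let $g$ be the profile of $M_p(E)$ as a cover of $D$. Let $G=g(k)$, where $k$ is the largest size of a scope in $D$. We obtain $H_p(E)$ from $M_p(E)$ by giving every fact over $f$ the multiplicity $G/g(|\mathrm{sc}(f)|)$, which is an integer by (C1). The facts over any $f$ then have total multiplicity $G$. So $|H_p(E)|=G|D|$, which is polynomial in $p$ for fixed $E$.

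**Lemma 4.5.** *If $D\models q$ and $E$ is split, then at least $G$ facts must be deleted from $H_p(E)$ to falsify $q$. In particular, $H_p(E)$ is $\frac1{2|D|}$-far from falsifying $q$.*

*Proof.* Take $\sigma$ as in Definition 4.3. Independently choose $(t_a,s_a)_{a\in V(D)}$ uniformly, subject to $s_a(b)+s_b(a)=t_at_b$ for all $a\ne b$. By the count above, the homomorphism $a\mapsto(\sigma(a),t_a,s_a)$ sends each $f\in D$ to a uniformly random fact over $f$. So a fact of multiplicity $w$ lies in its image with probability $w/G$. If fewer than $G$ facts are deleted, a union bound shows that with positive probability every fact in the image retains a copy. ∎

Consider the following *experiment* for $H=H_p(E)$. Let $U$ consist of $C$ and $(r+1)p|H|$ further names. Rename $V(H)$ by a uniformly random injection into $U\setminus C$, and run an algorithm that makes at most $T$ queries on the result. The *transcript* is the sequence of queries and answers.

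**Lemma 4.6.** *Let $\delta=(rT)^2/p$.*

1. *The transcript is within total variation distance $\delta$ of a distribution that depends only on the algorithm, $D$, $p$, and the profile of $E$.*
2. *With probability at least $1-\delta$, every constant of $V(H)$ used in a query was returned earlier, and the set of returned constants contains no knot of $H$.*
3. *Suppose $W\subseteq V(H)$ contains at most a $\gamma$ fraction of the constants over each $a\in V(D)$. Then a constant of $W$ occurs in the transcript with probability at most $\delta+rT\gamma$.*

The proof, in Appendix C, couples the experiment with an oracle that extends an $\alpha$-acyclic database by fresh constants. Point 1 applies to each fixed choice of the algorithm's coins. Hence the acceptance probabilities for two covers with the same profile differ by at most $2\delta$.

### 4.3 Proof of Theorem 4.1

We use the $\alpha$-acyclic approximation of [1, Section 5], with a different size bound. Let $N$ bound the number of variables in a rule of $\Pi$. The program $\Pi^*$ consists, up to renaming, of all rules
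$$\sigma(\alpha)\leftarrow A\wedge\sigma(J),$$
where $\alpha\leftarrow B\wedge J$ is in $\Pi$, $A$ is an $\alpha$-acyclic set of at most $|\mathbf S|(N+|C|+r)^r$ EDB atoms, and $\sigma:B\to A$ is a homomorphism.

This is an $\alpha$-acyclic MDLog program, and each of its rules follows from a rule of $\Pi$. Since it is not equivalent to $\Pi$, there is a set database $D$ with $D\models\Pi$ and $D\not\models\Pi^*$. Take $E^0,E^1$ from Theorem 4.4.

**Claim.** If $\Pi$ derives $\beta$ on $E^1$, then $\Pi^*$ derives $\pi(\beta)$ on $D$.

*Proof of claim.* We use induction on derivations. Let $\beta$ be derived by $\alpha\leftarrow B\wedge J$ under a match $\mu$. Then $\pi\circ\mu=h\circ\sigma$ for homomorphisms $\sigma:B\to A$ and $h:A\to D$ with $A$ $\alpha$-acyclic. By Lemmas 2.1 and 2.2, we may replace $A$ by $A\langle\sigma(V(B))\setminus C\rangle$ and thus assume the size bound. The atoms in $h(\sigma(J))=\pi(\mu(J))$ are derived by the induction hypothesis. So the rule $\sigma(\alpha)\leftarrow A\wedge\sigma(J)$ derives $\pi(\beta)$ under $h$. This proves the claim.

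Thus $E^1\not\models\Pi$, and so $H_p(E^1)\not\models\Pi$ for every $p$. By Lemma 4.5, $H_p(E^0)$ is $\varepsilon$-far from falsifying $\Pi$ for $\varepsilon=1/(2|D|)$. If an $\varepsilon$-tester makes at most $T$ queries on these inputs, Lemma 4.6 gives $2(rT)^2/p\ge1/3$. The inputs have size polynomial in $p$. For large $n$, Bertrand's postulate therefore provides a prime $p=n^{\Omega(1)}$ for which they have size at most $n$. Then $T=\Omega(\sqrt p)=n^{\Omega(1)}$. ∎

The proof shows that the conditions of Theorem 4.2 hold exactly if $\Pi$ is contained in $\Pi^*$. For programs without parameters, they are thus decidable by the decidability of MDLog containment [8].

### 4.4 The Dependence on $\varepsilon$

Consider the $\alpha$-acyclic, self-join free program $\Pi_{\rm Horn}$ with the rules
$$P(x)\leftarrow \mathit{In}(x),\qquad P(z)\leftarrow R(x,y,z)\wedge P(x)\wedge P(y),\qquad \mathsf{goal}\leftarrow P(x)\wedge \mathit{Out}(x).$$

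**Theorem 4.7.** *Every constant query $\varepsilon$-tester for falsity of $\Pi_{\rm Horn}$ makes $2^{\Omega(1/\varepsilon)}$ queries as $\varepsilon\to0$, even with two-sided error.*

The instance below is essentially the Horn integrality gap of Guruswami and Zhou [12], with the fractional solution turned into a cover. Deriving query lower bounds from integrality gaps goes back to Yoshida [16].

*Proof.* Let $k\ge2$ and $\varepsilon\le1/(4k+7)$, and consider an $\varepsilon$-tester with at most $T$ queries. We show $T\geq2^k/18$.

Let $D$ consist of $\mathit{In}(x_0)$, $\mathit{In}(y_0)$, $\mathit{Out}(x_k)$, and $R(x_{i-1},y_{i-1},z)$ for $1\le i\le k$ and $z\in\{x_i,y_i\}$. Then $|D|=2k+3$ and $D\models\Pi_{\rm Horn}$.

For $j\in\{0,1\}$, let $E^j$ have the constants $z^u$ with $z\in V(D)$ and $u\in\mathbb F_2^k$. Its facts are, for all $u$,
$$\mathit{In}(x_0^u),\quad \mathit{In}(y_0^u),\quad \mathit{Out}(x_k^u),\quad R(x_{i-1}^u,\,y_{i-1}^{u+je_i},\,z^u)\quad(1\le i\le k,\ z\in\{x_i,y_i\}),$$
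where $e_i$ is the $i$-th unit vector. Over each non-empty guarded set lie $2^k$ disjoint guarded sets. So both are covers, with profile equal to $2^k$ at all positive arguments. The cover $E^0$ is a disjoint union of copies of $D$ and is thus split.

Let $W$ be the set of decorations of $x_0^0$ and $y_0^0$. Obtain $H^j$ from $H_p(E^j)$ by deleting the $\mathit{In}$-facts on $W$, whose total multiplicity is $2^{1-k}G\le G/2$. By Lemma 4.5, falsifying the program on $H^0$ takes at least $G/2$ deletions. Hence $H^0$ is $\varepsilon$-far.

In contrast, $H^1\not\models\Pi_{\rm Horn}$. Indeed, $P$ can be derived at a decoration of $x_i^u$ or $y_i^u$ only if $(u_{i+1},\dots,u_k)$ has a non-zero entry. For $i=0$ this holds by the deletion. For the induction step, note that if $u_{i+1}=\dots=u_k=0$, then one of $u$ and $u+e_i$ vanishes on the coordinates $i,\dots,k$. So $P$ is never derived at level $k$.

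Now run the tester on $H_p(E^j)$, multiplying the answer to the size query $\mathit{In}(*)$ by $1-2^{-k}$. This run can be coupled with the unmodified run on $H^j$ until a constant of $W$ occurs in it. By Points 1 and 3 of Lemma 4.6, the acceptance probabilities on the randomly renamed $H^0$ and $H^1$ differ by at most $4\delta+6T2^{-k}$. This must be at least $1/3$, and $\delta\to0$ as $p\to\infty$. ∎

### 4.5 Set Databases

The following addresses the two questions on set semantics in [1, Section 6].

**Proposition 4.8.** *Let $C=\emptyset$.*

1. *If all symbols of $\mathbf S$ have the same arity and no atom of $\Pi$ repeats a variable, then Theorem 4.1 holds for testers restricted to set databases.*
2. *Falsity of the conjunctive query $q=L(x)\wedge R_1(x,y)\wedge R_2(y,z)\wedge R_3(z,x)$ is testable on set databases with one-sided error and $O(\varepsilon^{-3})$ queries. It is not constant query testable on bag databases.*

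*Proof.* For Point 1, replace $D$ in Section 4.3 by the unfolding of a derivation of $\mathsf{goal}$, in which every rule application uses fresh constants for its non-head variables. The unfolding satisfies $\Pi$. It maps to $D$ and so falsifies $\Pi^*$. All its scopes have size $r$, and therefore all multiplicities in $H_p(E^j)$ are one.

For Point 2, let $D$ be an $\varepsilon$-far set database. More than $\varepsilon|D|$ constants $a$ are the image of $x$ under some match, since deleting their facts $L(a)$ falsifies $q$. At most $\varepsilon|D|/2$ constants occur in more than $4/\varepsilon$ binary facts. Sample a fact $L(a)$, then completions $R_1(a,b)$ and $R_3(c,a)$, and query $R_2(b,c)$. This finds a match with probability at least $(\varepsilon/2)(\varepsilon/4)^2$, so $O(\varepsilon^{-3})$ repetitions suffice.

Since $q$ is a core and is not $\alpha$-acyclic, it has no constant query tester with one-sided error on bag databases [7, Theorem 1.1]. By Theorem 4.2, it has none with two-sided error either. ∎

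## 5 Beyond Monadic Datalog

Let $X$ be a finite set of non-parameter constants. We write $A\oplus_XB$ for the union of the databases $A$ and $B$ after renaming apart their constants outside $X\cup C$. Given a query $q$, put $A\sim_XB$ if, for all databases $A'$,
$$A\oplus_XA'\models q\iff B\oplus_XA'\models q.$$
We say that $q$ has *finite index* if every $\sim_X$ has finitely many classes.

Every query definable in monadic or guarded second-order logic has finite index. This is because equivalence up to a fixed quantifier rank has finitely many classes and is preserved when structures are glued along named constants [6, Section 4].

Let $q^{\rm ac}$ be the query that is true on $D$ if some $\alpha$-acyclic $A\models q$ has a homomorphism to $D$. Clearly $q^{\rm ac}\subseteq q$.

**Theorem 5.1.** *For a query $q$ of finite index, the following are equivalent:*

1. *falsity of $q$ is constant query testable with one-sided error;*
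2. *$q=q^{\rm ac}$;*
3. *$q$ is defined by a guarded program.*

*If these hold, $2^{O(1/\varepsilon)}$ queries suffice. Otherwise, for some $\varepsilon$, testing with one-sided error requires $n^{\Omega(1)}$ queries.*

The theorem follows from Theorem 3.1 and the next two lemmas. The first does not need finite index, so it applies in particular to all Datalog programs.

**Lemma 5.2.** *If $q\ne q^{\rm ac}$, then for some $\varepsilon$ every $\varepsilon$-tester for falsity of $q$ with one-sided error needs $n^{\Omega(1)}$ queries.*

*Proof.* Take a set database $D\models q$ with $D\not\models q^{\rm ac}$. View it as a split cover of itself, and let $H=H_p(D)$ and $\varepsilon=1/(2|D|)$. Suppose that the tester makes at most $T$ queries on inputs of this size, with $(rT)^2/p<2/3$. By Lemmas 4.5 and 4.6, for some renaming there is a transcript that satisfies Point 2 of Lemma 4.6 and leads to rejection with positive probability.

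Let $Z$ be the set of non-parameter constants returned in it, and let $H'=H\langle Z\rangle$. Name the at most $r|H|$ new constants of $H'$ by elements of $U\setminus C$ that are not in the transcript. A pattern over $Z\cup C$ has equally many completions in $H$ and $H'$, because completing it depends only on the $Z$-shape. All other patterns in the transcript have no completion in either database. All returned facts belong to $H'$.

So the same transcript occurs on $H'$, and leads to rejection, with positive probability. But $H'$ is $\alpha$-acyclic and maps to $D$ by Lemma 2.2, so $H'\not\models q$. This contradicts one-sided error. Hence $T=\Omega(\sqrt p)$, and we conclude as in Section 4.3. ∎

The second lemma is a guarded version of the canonical program construction [6, 9].

**Lemma 5.3.** *If $q$ has finite index, then $q^{\rm ac}$ is defined by a guarded program.*

*Proof.* Fix an ordered set $X$ of $r$ non-parameter constants, which also serve as variables, and drop the subscript $X$. For $Y\subseteq X$, let $A|Y$ result from $A$ by renaming the constants in $X\setminus Y$ to fresh ones.

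The relation $\sim$ is compatible with $\oplus$ by associativity and commutativity. It is compatible with $A\mapsto A|Y$ because $(A|Y)\oplus A'$ is isomorphic to $A\oplus(A'|Y)$. Moreover, $A\oplus A\sim A$, as $q$ is closed under homomorphisms.

Introduce an IDB relation $P_{Y,\tau}$ of arity $|Y|$ for each $Y\subseteq X$ and each class $\tau$ of $\sim$. Consider a fact $f$ with $\mathrm{sc}(f)\subseteq X$ and distinct pairs $(Y_1,\tau_1),\dots,(Y_m,\tau_m)$, where $m\geq0$ and $Y_i\subseteq\mathrm{sc}(f)$. Pick $A_i\in\tau_i$ and let $A=\{f\}\oplus A_1\oplus\dots\oplus A_m$. For every $Y\subseteq\mathrm{sc}(f)$, include the rule
$$P_{Y,\tau}(Y)\leftarrow f\wedge P_{Y_1,\tau_1}(Y_1)\wedge\dots\wedge P_{Y_m,\tau_m}(Y_m),$$
where $\tau$ is the class of $A|Y$. If $A\models q$, also include the rule with this body and head $\mathsf{goal}$. The result is a finite guarded program that does not depend on the choice of the $A_i$.

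Suppose $P_{Y,\tau}(h(Y))$ is derived on $D$. We claim that $\tau$ contains a database $A$ such that

- $V(A)\cap X=Y$,
- $A$ has a join tree whose root contains $Y$, and
- $h$ extends to a homomorphism $A\to D$.

This follows by induction on derivations, attaching the join trees of the witnesses for the body atoms below $f$. The same step for a goal rule shows that $D\models q^{\rm ac}$ whenever $\mathsf{goal}$ is derived.

Conversely, since programs are preserved under homomorphisms, it suffices to derive $\mathsf{goal}$ on every $\alpha$-acyclic $A\models q$. Assume $V(A)\cap X=\emptyset$ and take a rooted join tree with labels $f_v$. Choose $\chi:V(A)\to X$ injective on every scope, greedily from the root downwards. Let $Y_v$ be the part of $\mathrm{sc}(f_v)$ shared with the parent. Let $A_v$ consist of the facts in the subtree of $v$, with $Y_v$ renamed by $\chi$, and let $\tau_v$ be its class. Up to renaming outside $X\cup C$,
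$$A_v=\Bigl(\{\chi(f_v)\}\oplus\bigoplus_{w\text{ child of }v}A_w\Bigr)\Big|\,\chi(Y_v).$$
Children that repeat a pair $(\chi(Y_w),\tau_w)$ can be omitted without changing the class. So, from the leaves upwards, the program derives $P_{\chi(Y_v),\tau_v}$ on the constants $Y_v$, listed in the order given by $\chi$. At the root, the database in parentheses is isomorphic to $A$, and $\mathsf{goal}$ is derived. ∎

## 6 Conclusion

On bag databases, equivalence to an $\alpha$-acyclic program decides the testability of monadic Datalog. Neither two-sided error nor $n^{o(1)}$ queries enlarge the testable class, and the worst-case dependence on the distance parameter is $2^{\Theta(1/\varepsilon)}$.

Two classifications remain open. The first is for two-sided error beyond MDLog, for instance for conjunctive 2RPQs, where cycles of unbounded length matter and Theorem 4.4 no longer suffices. The second is for set databases, where Proposition 4.8 shows that a different criterion is needed.

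## A Proofs for Section 2

*Proof of Lemma 2.1.* A hypergraph has a join tree if and only if it is chordal and conformal [5]. So if $D$ has no join tree, the hypergraph of scopes has either a chordless cycle of length at least four, or an unguarded set of size at least three all of whose proper subsets are guarded. Both are knots.

Conversely, take a rooted join tree and a non-empty $S\subseteq V(D)$. For $a\in S$, let $v_a$ be the highest node containing $a$. Choose $a$ with $v_a$ deepest. If some node contains both $a$ and $b\in S$, then $v_a$ lies on the path from that node to $v_b$, and so it contains $b$. Thus $a$ lies in only one maximal guarded subset of $S$, and $S$ is not a knot.

For the last statement, a minimal unguarded subset of $X$ would have at least three elements and would be a knot. ∎

*Proof of Lemma 2.2.* A fact with scope inside $Z$ is alone in its shape. Sending each fact of $D\langle Z\rangle$ to a fact of $D$ of the same shape defines a homomorphism, because new constants are not shared between facts. This gives Point 1. Point 2 counts shapes.

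For Point 3, a new constant occurs in one fact only and so belongs to no knot. A subset of $Z$ is guarded in $D\langle Z\rangle$ exactly if it is guarded in $D$. So every knot of $D\langle Z\rangle$ is a knot of $D$ inside $Z$. ∎

## B Proof of Theorem 4.4

We break knots by Tseitin-style equations, which Atserias and Kolaitis [3] use to obtain locally but not globally consistent bags. We then iterate and argue by pigeonhole, much as Hubička, Konečný, and Nešetřil [13] do when unwinding induced cycles.

**Covers from equations.** A *$(d,e)$-system* on a set database $F$ is given as follows. Every $a\in V(F)$ owns $e$ unknowns over $\mathbb F_3$. Every guarded set $X$ with $|X|\ge2$ carries $d$ equations of the form $\sum_{a\in X}c_av_a=b$, where $c_a\ne0$ and $v_a$ is owned by $a$. We require that two equations share no unknown if their carriers lie in a common guarded set.

A *solution on $X$* assigns values to the unknowns owned by $X$ and satisfies all equations carried by subsets of $X$. The *lift* of $F$ has constants $(a,u)$ with $u\in\mathbb F_3^e$. It has one fact for each $f\in F$ and each solution on $\mathrm{sc}(f)$, obtained by pairing each constant in the scope with the values of its unknowns.

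Let $X\subseteq Y$ be guarded and fix a solution on $X$. Each equation carried inside $Y$ but not inside $X$ has an unknown owned by $Y\setminus X$, and this unknown occurs in no other equation inside $Y$. So the solution has exactly $g_{d,e}(|Y|)/g_{d,e}(|X|)$ extensions to $Y$, where
$$g_{d,e}(k)=3^{\,ek-d(2^k-k-1)}.$$
In particular, the guarded sets of the lift are exactly the solutions on guarded sets. The lift is therefore a cover with profile $g_{d,e}$.

If no unknown occurs in two equations at all, the same argument shows that all solutions on $X$ have equally many extensions to $V(F)$. A uniformly random solution on $V(F)$ then witnesses that the lift is split.

**Breaking knots.** Given $F$, we define a particular system. For every knot $S$ of $F$ and every $a\in S$, introduce an unknown $v_{a,S}$. Let $M$ range over the maximal guarded subsets of $S$, all of which have size at least two. Choose $b_M\in\mathbb F_3$, and non-zero $c_{a,M}\in\mathbb F_3$ for $a\in M$, such that
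$$\sum_Mb_M=1\qquad\text{and}\qquad\sum_{M\ni a}c_{a,M}=0\quad\text{for all }a\in S.$$
This is possible because each $a$ lies in at least two sets $M$, and $1+2=1+1+1=0$ in $\mathbb F_3$. Let $M$ carry the equation $\sum_{a\in M}c_{a,M}v_{a,S}=b_M$.

Different knots use different unknowns, and two distinct maximal guarded subsets of one knot lie in no common guarded set. So the requirement on shared unknowns holds. Add equations on new unknowns until all guarded sets of size at least two carry the same number $d$ of equations. Then add unused unknowns until all constants own the same number $e\geq d\,2^{|V(D)|}$. Call the resulting lift $F^+$.

The equations of a knot sum to $0=1$. Therefore:

$(*)$ If $Z'\subseteq V(F^+)$ maps injectively to $F$, and every subset of $Z'$ with guarded image is guarded, then the image of $Z'$ contains no knot of $F$.

**The two covers.** Let $\ell=2^N+N+1$, $F_0=D$, and $F_{i+1}=F_i^+$, where step $i$ uses a $(d_i,e_i)$-system. Set $E^1=F_\ell$. It covers $D$ with profile $g_{d,e}$ for $d=\sum_i d_i$ and $e=\sum_i e_i$.

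Since $e\ge d\,2^{|V(D)|}$, there is a $(d,e)$-system on $D$ in which no unknown occurs twice. Its lift $E^0$ is split and has the same profile. This proves Point 1.

For Point 2, let $Z=\mu(V(B))\setminus C$ and let $\pi_i:F_\ell\to F_i$ be the projection. Consider
$$\varphi_i=\bigl|\{X\subseteq Z\mid\pi_i(X)\text{ is guarded}\}\bigr|+\bigl(|Z|-|\pi_i(Z)|\bigr).$$
Both summands are non-increasing in $i$, and $0\le\varphi_i\le2^N+N$. So for some $i<\ell$, neither summand changes from $i$ to $i+1$. Then $(*)$ applies to $Z'=\pi_{i+1}(Z)$, and $\pi_i(Z)$ contains no knot of $F_i$.

By Lemma 2.2, $A=F_i\langle\pi_i(Z)\rangle$ is $\alpha$-acyclic and $\pi_i\circ\mu$ is a homomorphism $B\to A$. Composing it with $A\to F_i\to D$ gives $\pi\circ\mu$. ∎

## C Proof of Lemma 4.6

We may assume that $\delta<1$, so $rT<p$, and that the algorithm is deterministic. A query and its answer involve at most $r$ names, so a transcript involves at most $rT$. Below, *name* means an element of $U\setminus C$.

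**The ideal oracle.** This oracle keeps the set $A$ of facts returned so far. For every name $x$ in $A$, it also keeps a constant $\pi(x)\in V(D)$. Let $X$ be the set of names in the current pattern. If $X$ is not guarded in $A$, the oracle reports that there are no completions. Otherwise let $F$ be the set of facts of $D$ that complete the $\pi$-image of the pattern.

- A size query is answered by $|F|\cdot G/g(|X|)$.
- For a completion query, the oracle chooses $f\in F$ uniformly, or reports that there is no completion if $F$ is empty. It returns $f$ with $\pi(x)$ replaced by $x$ for $x\in X$. The rest of the scope is replaced by distinct random names not yet in the transcript, and $\pi$ is extended accordingly.

The resulting transcript depends only on the data listed in Point 1. The set $A$ stays $\alpha$-acyclic, as each new fact can be attached in a join tree to a fact containing $X$.

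**Embedding into $H$.** Alongside, we build a map $\eta:V(A)\to V(H)$ that respects $\pi$ and sends scopes to guarded sets. When the oracle returns a fact over $f$, choose uniformly a guarded set of $H$ over $\mathrm{sc}(f)$ that contains $\eta(X)$, and use it to extend $\eta$. These choices do not influence the ideal transcript.

Call $\eta$ *faithful* if it is injective and any two names whose images form a guarded set occur in a common fact of $A$. Two names that ever share a fact do so as soon as both have been introduced. So if the final $\eta$ is faithful, it was faithful throughout.

**Claim.** Given any ideal transcript, $\eta$ is faithful except with probability at most $2\binom{rT}2/p$.

*Proof of claim.* Write $t_x,s_x$ for the decoration of $\eta(x)$. As noted in Section 4.2, the values $t_y$ of newly introduced names are independent and uniform given all earlier choices. So two given names have equal $t$-values with probability $1/p$. If this never happens, then $\eta$ is injective.

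Now let $x,y$ share no fact. Say $y$ is introduced after $x$, in answer to a pattern with name set $X$, so that $x\notin X$. Put $a=\pi(x)$ and $b=\pi(y)$. Distinct constants $\eta(x),\eta(y)$ can form a guarded set only if $a\ne b$ and
$$s_x(b)+s_y(a)=t_xt_y.\tag{3}$$
Condition on all choices before the step that introduces $y$, and suppose that the earlier $t$-values are pairwise distinct. There are two cases.

- No name in $X$ lies over $a$. Then $s_y(a)$ occurs in at most one equation (2) of this step, and there it is paired with an entry of another new constant. It is thus uniform given $t_y$, and (3) has probability $1/p$.
- Some $x'\in X$ lies over $a$. Then $s_y(a)=t_{x'}t_y-s_{x'}(b)$, and (3) becomes $(t_x-t_{x'})\,t_y=s_x(b)-s_{x'}(b)$. Since $x\ne x'$, we have $t_x\ne t_{x'}$, so this has probability $1/p$.

A union bound over all pairs proves the claim.

**The coupling.** In the real experiment, reveal the random renaming only as needed. A name that first appears in a query denotes a constant of $V(H)$ with conditional probability at most
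$$\frac{r|H|}{(r+1)p|H|-rT}\le\frac1p.$$
So such a *guess* happens with probability at most $rT/p$. In the absence of guesses, a pattern containing a name not returned before has no completion. Also, each constant returned for the first time receives a uniformly random name not yet in the transcript.

Suppose that the real and ideal transcripts agree so far, that the returned names denote their $\eta$-images, and that $\eta$ is faithful. Let $X\subseteq V(A)$ be the name set of the next pattern.

If $X$ is not guarded in $A$, then by Lemma 2.1 some pair in $X$ is not guarded. So $\eta(X)$ is not guarded in $H$, and neither oracle has a completion.

If $X$ is guarded, then by (C2) the completions in $H$ are the facts over some $f\in F$ whose scope contains $\eta(X)$. By (C1), there are $g(|\mathrm{sc}(f)|)/g(|X|)$ of them for each $f$, each of multiplicity $G/g(|\mathrm{sc}(f)|)$. Every $f\in F$ thus contributes $G/g(|X|)$ completions. So size queries are answered identically. Moreover, a real completion amounts to a uniform $f\in F$ followed by a uniform guarded set over $\mathrm{sc}(f)$ containing $\eta(X)$. We use the same choices in both processes. If the extended $\eta$ is still faithful, the added constants have not been returned before, and we give them the same new names.

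The two transcripts are therefore equal unless a guess happens or $\eta$ is unfaithful. This has probability at most
$$\frac{rT}p+\frac2p\binom{rT}2=\delta,$$
which proves Point 1.

Outside this event, the returned constants are $\eta(V(A))$. Their guarded subsets in $H$ correspond exactly to the guarded sets of the $\alpha$-acyclic database $A$. By Lemma 2.1 they contain no knot, which proves Point 2.

For Point 3, fix an ideal transcript. By (C1), restricting a uniformly random guarded set over $Y$ to a subset of $Y$ preserves uniformity, and so does extending it uniformly. By induction, every $\eta(x)$ is uniform among the constants over $\pi(x)$. So $\eta(V(A))$ meets $W$ with probability at most $rT\gamma$. Adding the failure probability $\delta$ of the coupling gives Point 3. ∎
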